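# Identifying subcohorts faster than exhaustive search over gene panels

Claude

*Autonomous unpublished manuscript*

## Abstract

The best linear test on $k$ out of $d$ genes can be found by trying all $\binom dk$ gene panels. We give an algorithm that matches the sensitivity and specificity of every such test with small coefficients, up to any fixed error, in time $O(d^{k^{0.99}})$ for every sufficiently large fixed $k$. Nothing is assumed about the joint distribution of genes and outcomes. The algorithm needs $d^{o(1)}$ patients and outputs a non-linear test that reads $d^{o(1)}$ genes. To our knowledge, this is the first distribution-free agnostic learner with exponent $o(k)$ for $k$-sparse halfspaces with bounded integer weights, or even for majorities of $k$ variables. Under Gap-ETH, no such exponent is possible if the output may read only $k$ genes. The main tool is a central limit theorem for dependent sums, whose hypothesis the algorithm enforces by constructing new features.

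## 1 Introduction

Suppose that patients are points in $\mathbb R^d$, colored Red (cases) or Blue (controls). Often no hyperplane separates the colors, but a hyperplane with a few non-zero coefficients cuts off a sizeable subcohort that is mostly Red. Worah [22] posed the problem of finding such subcohorts efficiently, with guarantees on sensitivity, specificity and sparsity. Statistically the problem is easy: $O(k\log d)$ patients suffice to evaluate all tests on $k$ genes to fixed accuracy. The difficulty is the search over $\binom dk$ panels, since genes may be arbitrarily dependent and even the best subcohort may contain many Blue points.

In this paper, we show that this search can be avoided. Algorithm 1 matches, at every subcohort size, the best $k$-gene linear test with small coefficients, and the exponent of $d$ in its running time is $k^{0.99}$ (Theorem 3.1). It also matches intersections of any fixed number of such tests, which are used in [22] to raise specificity. Section 4 gives the consequence for agnostic learning, and shows that the output must be allowed more than $k$ genes.

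### 1.1 Related literature

Subgroups are usually found by local search, as in PRIM [7]. Worah [22] instead rounds a semidefinite program. His factor $0.82$ concerns the rounded labelling of the given patients, under weakened separation constraints. Our guarantee concerns the output test on new patients, and does not rely on his results.

The problem is a form of distribution-free agnostic learning. The standard alternative to exhaustive search is polynomial regression [12], but a majority of $k$ bits has approximate degree $\Omega(k)$ [19]. Gollakota, Karmalkar and Klivans [8] prove that correlational statistical query algorithms have complexity $(d/k)^{\Omega(k)}$ for $k$-sparse halfspaces. Kanade and Thaler [13] obtain a square-root saving for majorities, but only against tests whose errors are one-sided. Recent work gives subexponential algorithms in the dense setting: for agnostic learning of disjunctions [5], for noiseless functions of halfspaces [1], and, in time $2^{O(d/\log\log d)}$, for agnostic learning of halfspaces on the cube [6]. For fixed $k$, these bounds exceed $d^k$.

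Closest in spirit is the feature adaptation of Kelner, Koehler, Meka and Rohatgi [14], from which we take the idea of a dictionary that depends on the covariates. For sparse regression with arbitrary Gaussian covariates they obtain the exponent $k-\Omega(1/k)$.

Our proofs use several known ideas:

- threshold-rank decompositions of graphs [2], and the passage from local to global correlation [3];
- random pinning [17, 20], and the exchange of an exponential tilt for a value-dependent pinning, as in field dynamics [4];
- the dyadic splitting used in quantum mean estimation [11, 18];
- the energy increment behind regularity lemmas, multicalibration and omniprediction [9, 10, 21].

We prove the versions that we need.

## 2 Overview of our results

*Motivation:* Many clinical rules are point scores: add a few small integer multiples of markers and compare the total with a cut-off. The simplest is "at least $j$ of these $k$ criteria". Suppose that 10% of patients have metastasis, and that an unknown point score selects 2% of patients, of whom 70% have metastasis. We want a test that does essentially as well, without examining every panel.

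*Contribution:*

- We find such a test in time $O(d^{k^{0.99}})$, for every population and every unknown panel (Theorem 3.1). The loss in sensitivity and specificity is an arbitrarily small constant.
- We compute, from the gene values alone, a dictionary of polynomial features that detects every correlation with a point score (Theorem 3.2).
- We prove a dichotomy for a sum of $K$ dependent terms whose $\sigma$-algebras satisfy a closure property. After conditioning on $O(K^{89/90})$ of them, the sum is either nearly Gaussian or has variance polynomially smaller than $K$ (Theorem 3.3).

The closure property says that the best prediction of gene $j$ from the features of any panel is itself a feature of gene $j$. Raw genes do not have this property. We enforce it approximately, by averaging predictions over groups of panels. Each gene then needs few new features, and each panel acquires only spaces of approximate dimension $d^{o(1)}$.

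Both sides of the dichotomy are easy for regression. A nearly Gaussian score is rarely close to its cut-off, so a crude polynomial decides it. A score with small variance can be rewritten, using closure, as a sum of single-gene features with small total square norm. A low-degree polynomial in functions of these features then computes it accurately.

*Organization:* Section 3 contains the formal problem, the algorithm and the theorems. Section 4 contains the applications. All proofs are in the appendix.

## 3 Underlying theoretical problem

A patient is a pair $(x,y)\in[-1,1]^d\times\{0,1\}$ drawn from an arbitrary distribution, where $y=1$ marks a case. A *test* is a function $f:[-1,1]^d\to[0,1]$, the probability of admitting the patient to the subcohort. Following the conventions of [22], put
$$\mathrm{size}(f)=\mathbb E f(x),\qquad \mathrm{sens}(f)=\mathbb E[yf(x)],\qquad \mathrm{spec}(f)=\mathrm{sens}(f)/\mathrm{size}(f).$$
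The last quantity is elsewhere called precision.

Let $\rho(t)=\min(1,\max(0,t))$. A *$k$-gene score test* is a test
$$f(x)=\rho(\langle h,x\rangle-h_0),\qquad \|h\|_0\le k,\quad \|h\|_1\le k^{1.001},\quad h_0\in\mathbb R .$$
Let $\mathcal T_{k,m}$ be the class of products, that is, intersections, of $m$ such tests.

**Remark.** If the genes take values in $\{-1,0,1\}$ and $h,h_0$ are integral, then $f$ is exactly the indicator of $\langle h,x\rangle>h_0$. For real-valued genes, the unit gap between certain rejection and certain admission plays the role of the separation threshold in [22].

Throughout, $k,m,\varepsilon$ are fixed and $d\to\infty$; small $d$ is handled by adding dummy genes. We count real arithmetic operations, and use eigendecomposition and convex programming as polynomial-time subroutines. Sample averages are written $\hat{\mathbb E}$, and functions on the sample carry the norm $\|g\|^2=\hat{\mathbb E}g^2$.

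> **Algorithm 1: Identify subcohorts**
>
> **Input:** $n$ patients.
>
> **Output:** A test $t_\alpha$ for each size $\alpha\in[0,1]$.
>
> 1. Compute the dictionary of Theorem 3.2, and let $\beta$ be its constant.
> 2. Start with the trivial partition of $[-1,1]^d$. At all times, $\hat y(x)$ denotes the fraction of cases among the sample patients in the cell of $x$ (zero if there are none).
> 3. While the projection $q$ of $y-\hat y$ on the span of some block has norm at least $\beta$: among the sets $A=\{q>z\}$ and $A=\{q<z\}$, choose one maximizing $|\hat{\mathbb E}[(y-\hat y)1_A]|$, and split every cell by it.
> 4. Let $t_\alpha$ admit cells in decreasing order of $\hat y$, the last one fractionally, until $\hat{\mathbb E}t_\alpha=\alpha$.

**Theorem 3.1 (Sensitivity and specificity).** *For all $\varepsilon>0$ and $m\ge1$ there is $k_0$ such that the following holds for each $k\ge k_0$. With suitable constants, Algorithm 1 uses $n=d^{o(1)}$ patients and runs in time $O(d^{k^{0.99}})$. Its tests read a common set of $d^{o(1)}$ genes. With probability at least $1-1/d$, for every $f\in\mathcal T_{k,m}$ and $\alpha=\mathrm{size}(f)$,*
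$$|\mathrm{size}(t_\alpha)-\alpha|\le\varepsilon,\qquad \mathrm{sens}(t_\alpha)\ge\mathrm{sens}(f)-\varepsilon .$$
*In particular, if $\alpha>\varepsilon$ then $\mathrm{spec}(t_\alpha)\ge\mathrm{spec}(f)-2\varepsilon/\alpha$.*

The work lies in Step 1.

**Theorem 3.2 (Dictionary).** *For all $\varepsilon,m$ and $k\ge k_0(\varepsilon,m)$ there are constants $r,\beta>0$ and a bound $N=d^{o(1)}$ with the following property. From the gene values of any $n\le d$ patients, one can compute in time $O(d^{k^{0.99}/2})$ a list of blocks, each a set of at most $N$ monomials of degree at most $r$. If $g$ is a function on the sample with $|g|\le1$, and $|\hat{\mathbb E}[gf]|>2\varepsilon$ for some $f\in\mathcal T_{k,m}$, then the projection of $g$ on the span of some block has norm at least $\beta$.*

We analyze the dictionary through a limiting object. A *closed system* with $K$ terms consists of the following.

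- A standard Borel probability space, with countably generated $\sigma$-algebras $\mathcal F_T$ for $T\subseteq[K]$, increasing in $T$. We write $P_T=\mathbb E[\,\cdot\mid\mathcal F_T]$ and $\mathcal F_j=\mathcal F_{\{j\}}$.
- Closed subspaces $\mathcal H_j\subseteq L^2(\mathcal F_j)$ such that $P_T\mathcal H_j\subseteq\mathcal H_j$ for all $T$ and $j$.
- Variables $X_j\in\mathcal H_j$ with $|X_j|\le1$.

Put $M=\sum_jX_j$ and $\omega=K^{1/90}$.

**Theorem 3.3 (Gaussian or small variance).** *Let $\varepsilon>0$ and $K\ge K_0(\varepsilon)$. Every closed system has a set $T$ with $|T|\le4K/\omega$ for which the following holds with probability at least $1-\varepsilon$. The conditional law of $M$ given $\mathcal F_T$ either has variance at most $K/\omega^2$, or is within Kolmogorov distance $\varepsilon$ of the Gaussian with the same mean and variance.*

**Theorem 3.4 (Small panels suffice).** *Let $\varepsilon>0$, $K\ge K_1(\varepsilon)$, $0\le\gamma\le K^{0.001}$ and $h_0\in\mathbb R$. In every closed system there is a $[0,1]$-valued $\Phi$ with $\mathbb E|\rho(\gamma M-h_0)-\Phi|\le\varepsilon$, which is a sum of bounded $\mathcal F_T$-measurable functions over sets with $|T|\le K^{0.9899}$.*

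## 4 Applications

### 4.1 Agnostic learning of sparse halfspaces

**Corollary 4.1.** *For every $\varepsilon>0$ and all sufficiently large $W$, halfspaces over $\{0,1\}^d$ with integer weights of total magnitude at most $W$ can be agnostically learned to error $\mathrm{opt}+\varepsilon$, under every distribution, from $d^{o(1)}$ examples in time $O(d^{W^{0.99}})$.*

Exhaustive search and polynomial regression both have exponent $\Theta(W)$ here.

### 4.2 The extra genes are necessary

The following is a direct consequence of a theorem of Manurangsi [16].

**Proposition 4.2.** *Assume randomized Gap-ETH. For no function $F$ can an algorithm running in time $F(k)d^{o(k)}$ meet the guarantee of Theorem 3.1, with $m=1$ and $\varepsilon=0.06$, using tests that each read at most $k$ specified genes.*

## 5 Conclusion and limitations

Subcohorts as good as those of the best $k$-gene point score can be found with an exponent sublinear in $k$, however the genes depend on one another. The price is a test that is non-linear and reads $d^{o(1)}$ genes.

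The result is asymptotic, and the algorithm is not practical. The threshold $k_0$ is very large, and other constants come from a compactness argument that gives no explicit bounds. The error is additive, so the guarantee concerns subcohorts that form a constant fraction of the population. We do not handle arbitrary coefficients: the central limit theorem needs terms of bounded size. We have not optimized $0.99$, and the best exponent remains open.

## A Proof of Theorem 3.1 and Corollary 4.1

We obtain error $O(\varepsilon)$, which suffices after rescaling $\varepsilon$.

*Termination.* In Step 3, put $g=y-\hat y$ and rescale $q$ to norm one, so that $\hat{\mathbb E}[gq]\ge\beta$. Write
$$q=\int_0^\infty(1_{q>z}-1_{q<-z})\,dz.$$
The range $z>2/\beta$ contributes at most $\beta/2$ to $\hat{\mathbb E}[gq]$. Hence the chosen set has $|\hat{\mathbb E}[g1_A]|\ge\beta^2/8$, and the split increases $\|\hat y\|^2$ by at least $\beta^4/64$. There are therefore at most $64/\beta^4$ splits. The bounds on time and genes follow.

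*Generalization.* Threshold sets of polynomials with at most $N$ monomials of degree at most $r$ induce at most $(d+1)^{rN}(n+1)^{N+1}$ subsets of $n$ points. So Boolean combinations of $64/\beta^4$ of them have VC dimension $O(N\log d)$. Each $t_\alpha$ is a convex combination of two indicators of such sets. Each $f\in\mathcal T_{k,m}$ is an average of indicators of intersections of $m$ sparse halfspaces, a class of VC dimension $O(\log d)$.

By uniform convergence, $n=O(N\log d)$ patients suffice for all these tests to have empirical size and sensitivity within $\varepsilon$ of the true values, with probability at least $1-1/d$.

*Comparison.* At termination, Theorem 3.2 gives $|\hat{\mathbb E}[(y-\hat y)f]|\le2\varepsilon$ for all $f\in\mathcal T_{k,m}$. Let $\hat\alpha=\hat{\mathbb E}f$. Among tests of empirical size $\hat\alpha$, the test $t_{\hat\alpha}$ maximizes $\hat{\mathbb E}[\hat yt]$. It is constant on cells, so
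$$\hat{\mathbb E}[yt_{\hat\alpha}]=\hat{\mathbb E}[\hat yt_{\hat\alpha}]\ge\hat{\mathbb E}[\hat yf]\ge\hat{\mathbb E}[yf]-2\varepsilon .$$
Since $|\hat\alpha-\alpha|\le\varepsilon$, we get $\mathrm{sens}(t_\alpha)\ge\mathrm{sens}(f)-5\varepsilon$ and $|\mathrm{size}(t_\alpha)-\alpha|\le\varepsilon$. The specificity bound follows by division.

For the corollary, take $k=W$ and output $1\{\hat y>1/2\}$. Its empirical error is
$$\hat{\mathbb E}\min(\hat y,1-\hat y)\le\hat{\mathbb E}[\hat y+f-2\hat yf]\le\hat{\mathbb E}|y-f|+4\varepsilon,$$
and uniform convergence applies as above. $\square$

## B Proof of Theorem 3.2

Put $K=2km$, $w=\lfloor mK^{0.9899}\rfloor$ and $L=\log_2d$. A *panel* is a set of at most $w$ genes. In expressions $d^{O(w)}$, the constant in the exponent is absolute.

### B.1 Charts

Let $s_r(i)=rL(i/L)^{1/r}$. An integer $i\ge1$ is *$r$-admissible* if $s_r(i)\le L$. For $1\le i\le L$ we have $i\le s_r(i)\le s_{r+1}(i)$. For positive integers $C,r,r_1$, direct substitution gives
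$$C\,s_{r_1}(C\,s_r(i))\le s_{r'}(i),\qquad r'=C^2rr_1. \tag{1}$$

A *chart* $\Psi$ of order $r$ specifies, for each $r$-admissible $i$, a set $\Psi_i$ of at most $2^{s_r(i)}$ monomials of degree at most $r$. Its *body* $\mathcal B(\Psi)$ consists of the functions $\varphi$ from the sample to $[-1,1]$ with the following property. For every admissible $i$, the function $\varphi$ is within distance $2^{-i}$ of a combination of $\Psi_i$ whose coefficients have $\ell_1$ norm at most $2^{s_r(i)}$. We call this combination an *$i$-th approximant*.

The body is convex. An approximately nearest point in it, together with approximants, can be found by a convex program of size $d^{O(1)}$. The feasible region of this program contains a ball of radius $d^{-O(1)}$ about the origin. A chart may be regarded as having any larger order, and its body then only grows.

The following two lemmas are proved in B.4.

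**Lemma B.1 (Products).** *From charts $\Psi,\Psi'$ of order $r$ one can compute a chart $\Psi\cdot\Psi'$ of order $r'(r)$ with the following property. For $\varphi\in\mathcal B(\Psi)$ and $\varphi'\in\mathcal B(\Psi')$, its body contains $\varphi\varphi'$. It also contains $c\varphi+c'\varphi'$ whenever $|c|,|c'|\le1$ and this function is bounded by $1$.*

**Lemma B.2 (Averages).** *Fix $\delta\in(0,1)$. Consider a bipartite graph with at most $d^{w+4}$ edges. Each right vertex $v$ has a chart $\Psi^v$ of order $r$, and each edge $av$ has a function $b_{av}\in\mathcal B(\Psi^v)$, given with approximants. In time $d^{O(w)}$ one can compute subgraphs, called groups, each with some marked left vertices and a chart of order $r'(r,w,\delta)$, such that:*

1. *every vertex lies in $O(d^\delta)$ groups;*
2. *every edge $av$ lies in a group in which $a$ is marked;*
3. *if $a$ is marked in a group, then the average $c_a$ of $b_{av}$ over the edges $av$ of that group lies in the body of the group's chart.*

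### B.2 The construction

Each gene $j$ has a list $\mathcal A_\ell(j)$ of functions, and each panel $T$ has a list $\mathcal C_\ell(T)$ of charts.

> **Algorithm 2: Close the features**
>
> **Input:** Gene values, and a number of rounds $\ell^*$.
>
> Put $\delta=3^{-\ell^*}/2$ and $\mathcal A_0(j)=\{x_j\}$. Let $\mathcal C_0(T)$ consist of the order-one charts with $\Psi_i\equiv\{1\}$ or $\Psi_i\equiv\{x_j\}$, $j\in T$. For $\ell=0,\dots,\ell^*-1$:
>
> 1. Form the complete bipartite graph between the pairs $(j,a)$ with $a\in\mathcal A_\ell(j)$ and the charts $\Psi\in\bigcup_T\mathcal C_\ell(T)$.
> 2. On each edge, compute $b\in\mathcal B(\Psi)$ with $\|a-b\|$ within $1/(\ell+1)$ of the minimum. Give the edge the color $\lceil(\ell+1)\|a-b\|\rceil$.
> 3. Apply Lemma B.2 to each color class.
> 4. Let $\mathcal A_{\ell+1}(j)$ consist of $\mathcal A_\ell(j)$ and the averages at all marked occurrences of vertices $(j,a)$.
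> 5. Let $\mathcal C_{\ell+1}(T)$ consist of all products of two charts of $\mathcal C_\ell(T)$, and the charts of all groups that contain a chart of $\mathcal C_\ell(T)$ or a vertex $(j,a)$ with $j\in T$.

Charts in the same round are given a common order, which depends only on $w$ and $\ell^*$. If $n_\ell$ bounds the list sizes, then $n_{\ell+1}\le n_\ell^2+O(d^\delta n_\ell)$. Thus $n_\ell\le d^{2\cdot3^\ell\delta}\le d$ for large $d$. Each graph therefore has at most $d^{w+4}$ edges. The total time is $d^{O(w)}$, which is $O(d^{k^{0.99}/2})$ for large $k$.

Let $\mathcal B_\ell(T)$ be the union of the bodies of the charts in $\mathcal C_\ell(T)$. It has three properties.

- **(P1)** The sets $\mathcal A_\ell(j)$ and $\mathcal B_\ell(T)$ increase with $\ell$ and $T$, and consist of functions bounded by $1$. We have $x_j\in\mathcal A_0(j)$. The set $\mathcal B_\ell(T)$ contains $1$, and contains $\mathcal A_\ell(j)$ for $j\in T$.
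- **(P2)** The operations of Lemma B.1 take pairs in $\mathcal B_\ell(T)$ into $\mathcal B_{\ell+1}(T)$.
- **(P3)** For $a\in\mathcal A_\ell(j)$ and $b\in\mathcal B_\ell(T)$, some $c\in\mathcal A_{\ell+1}(j)\cap\mathcal B_{\ell+1}(T)$ satisfies $\|a-c\|\le\|a-b\|+2/(\ell+1)$.

The first two are immediate from the construction. For (P3), choose $\Psi\in\mathcal C_\ell(T)$ whose body contains $b$, and a group containing the edge from $(j,a)$ to $\Psi$ in which $(j,a)$ is marked. All edges of this group have the same color. So every function averaged at $(j,a)$ is within $\|a-b\|+2/(\ell+1)$ of $a$, and so is their average $c$.

### B.3 A constant number of rounds suffices

**Claim.** *There is $\ell^*=\ell^*(k,m,\varepsilon)$ such that the following holds for every $d$, every sample, and all families satisfying (P1)–(P3) up to level $\ell^*$, with finite $\mathcal A_\ell(j)$. Each $f\in\mathcal T_{k,m}$ has $\hat{\mathbb E}|f-\ell^*\sum\varphi|\le\varepsilon/2$ for some at most $2^K$ functions $\varphi\in\bigcup_T\mathcal B_{\ell^*}(T)$.*

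Suppose not, and take a counterexample for each $\ell^*$.

Split each coefficient of $f$ into equal pieces of magnitude at most $\gamma=k^{0.001}$. Each factor needs at most $2k$ pieces. So there are genes $j_1,\dots,j_K$, possibly repeated, such that the $i$-th factor is
$$\rho\Big(\gamma\sum_{l=1}^Kc_{il}\,x_{j_l}-h_{0i}\Big),\qquad|c_{il}|\le1.$$
We may assume $|h_{0i}|\le k^2+1$. For $T\subseteq[K]$ with $|T|\le w$, write $\mathcal B_\ell(T)$ for $\mathcal B_\ell(\{j_l:l\in T\})$.

A *word* is a sequence $\pi=(l,(T_1,\ell_1),\dots,(T_z,\ell_z))$ with $z\ge0$, root $l\in[K]$, sets $T_i\subseteq[K]$ of size at most $w$, and $0<\ell_1<\dots<\ell_z$. Put $a_{(l)}=x_{j_l}$. Let $a_{\pi,(T,\ell)}$ be an element of $\mathcal A_\ell(j_l)\cap\mathcal B_\ell(T)$ nearest to $a_\pi$; this set is non-empty by (P3). If $\ell>\ell^*$, use $0$ instead.

Each counterexample now defines a law on the compact metrizable space $[-1,1]^{\text{words}}$. Pass to a subsequence along which these laws converge weakly and all $c_{il},h_{0i}$ converge. In the limit space, for $|T|\le w$, let $\mathcal F_T$ be generated by the coordinates whose root lies in $T$ or whose last set is contained in $T$. For $|T|>w$, let $\mathcal F_T$ be the Borel $\sigma$-algebra.

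Fix $|T|\le w$, and let $G$ be a polynomial in the generators of $\mathcal F_T$ that is bounded by $1$ on the cube. In the counterexamples, $G\in\mathcal B_\ell(T)$ for all $\ell$ beyond a threshold depending only on $G$. Indeed, (P1) and (P2) let us build $2^{-s}G$ for a large $s$, and then double it $s$ times. Hence (P3) gives, for all large $\ell$,
$$\|a_\pi-a_{\pi,(T,\ell+1)}\|\le\|a_\pi-G\|+2/(\ell+1),$$
and this inequality passes to the limit.

Such polynomials $G$ are $L^2$-dense among $\mathcal F_T$-measurable functions bounded by $1$. Therefore
$$\limsup_{\ell\to\infty}\|a_\pi-a_{\pi,(T,\ell)}\|\le\|a_\pi-P_Ta_\pi\|.$$
Since $a_{\pi,(T,\ell)}$ is $\mathcal F_T$-measurable, Pythagoras' theorem shows that it converges to $P_Ta_\pi$. So the closed span $\mathcal H_l$ of the coordinates with root $l$ is invariant under $P_T$. For $|T|>w$, the operator $P_T$ is the identity. Thus, for each $i$, the variables $X_l=c_{il}a_{(l)}$ form a closed system.

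Apply Theorem 3.4 to each factor with error $\varepsilon/(4m)$, and multiply the $m$ approximations. The product is within $\varepsilon/4$ of $f$ in $L^1$, and is a sum of bounded $\mathcal F_T$-measurable functions with $|T|\le w$. Approximating these by polynomials $G_T$ in the generators gives
$$\mathbb E\Big|f-\sum_TG_T\Big|<\varepsilon/2.$$
The integrand is continuous in finitely many coordinates and in the parameters of $f$. So the inequality also holds in the counterexamples far along the subsequence. There $G_T/\ell^*\in\mathcal B_{\ell^*}(T)$, which is a contradiction. This proves the claim.

Run Algorithm 2 with this $\ell^*$, and let $r$ be the final order. Choose a constant $i$ with $\ell^*2^{K-i}\le\varepsilon/2$; it is admissible for large $d$. The blocks are the sets $\Psi_i$ of the final charts. They have size at most
$$N=2^{s_r(i)}=\exp\big(O((\log d)^{1-1/r})\big).$$
Replace each $\varphi$ in the claim by its $i$-th approximant. Then $f$ is within $\varepsilon$ in $L^1$ of a sum of at most $2^K$ functions, each of norm at most $2\ell^*$ and each in the span of one block. The theorem follows with $\beta=\varepsilon/(2^{K+1}\ell^*)$. $\square$

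### B.4 Proofs of the lemmas

**Proof of Lemma B.1.** Given $i$, put $i'=\lceil s_r(i+1)\rceil+i+1$. Let $q$ be an $(i+1)$-st approximant of $\varphi$, and $q'$ an $i'$-th approximant of $\varphi'$. Since $\|q\|_\infty\le2^{s_r(i+1)}$,
$$\|\varphi\varphi'-qq'\|\le\|\varphi-q\|+\|q\|_\infty\|\varphi'-q'\|\le2^{-i}.$$
Also, $cq+c'q'$ is within $2^{-i}$ of $c\varphi+c'\varphi'$. Let the new $i$-th set consist of $\Psi_{i+1}$, $\Psi'_{i'}$ and their pairwise products. Its size and the coefficient norms are $2^{O(s_r(i'))}$, and $i'=O(s_r(i))$. By (1), these are at most $2^{s_{r'}(i)}$ for a suitable $r'\ge2r$. The same inequality shows that $i+1$ and $i'$ are $r$-admissible whenever $i$ is $r'$-admissible. $\square$

Lemma B.2 needs a graph decomposition in the style of [2]. Write $\mathrm{vol}$ for a sum of degrees, and $e(S)$ for the number of edges inside $S$.

**Lemma B.3.** *Let $\delta\in(0,1)$. In a graph with $E$ edges, one can find in polynomial time vertex-disjoint subgraphs, with at least $E^{1-\delta}$ edges in total, satisfying the following. If a subgraph has volume $V$ and normalized adjacency matrix $\mathsf A$, both taken with its own degrees, then*
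$$\operatorname{tr}\mathsf A^{2t}\le(32V^{1/t})^{2/\delta}\qquad(t=1,\dots,\lceil L\rceil).$$

**Proof.** We use induction on $E$, discarding isolated vertices. If the whole graph satisfies the bounds, output it. Otherwise fix a violating $t$, and put $\kappa=V^{-1/(2t)}$ and $R=(32/\kappa^2)^{2/\delta}$.

Some vertex $v$ has $\|\mathsf A^te_v\|^2\ge R\deg(v)/V$, in the Euclidean norm. The vectors $f_i=\mathsf A^ie_v/\sqrt{\deg v}$ are non-negative and satisfy $\sum_u\sqrt{\deg u}\,f_i(u)=1$. Their norms are non-increasing, with $\|f_0\|^2\le1$ and $\|f_t\|^2\ge R/V$. So $\|f_{i+1}\|\ge\kappa\|f_i\|$ for some $i<t$. Put
$$g(u)=\frac1{\sqrt{\deg u}}\Big(\frac{f_i(u)}{\|f_i\|}+\frac{f_{i+1}(u)}{\|f_{i+1}\|}\Big),\qquad Z=2\sqrt{V/R}.$$
Summing over ordered adjacent pairs $u\sim u'$, we have
$$\sum_{u\sim u'}g(u)g(u')\ge2\kappa,\qquad\sum_u\deg(u)g(u)^2\le4,\qquad\sum_u\deg(u)g(u)\le Z.$$
Since $\sum_{u\sim u'}\max(g(u),g(u'))^2\le8$, Cauchy–Schwarz gives $\sum_{u\sim u'}\min(g(u),g(u'))^2\ge\kappa^2/2$.

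Let $S_z=\{g^2>z\}$ and $z_0=(\kappa^2/(4Z))^2$. Then
$$\int_0^\infty2e(S_z)\,dz\ge\frac{\kappa^2}2,\qquad\int_0^\infty\mathrm{vol}(S_z)\,dz\le4,\qquad\int_0^{z_0}\mathrm{vol}(S_z)\,dz\le\sqrt{z_0}\,Z=\frac{\kappa^2}4.$$
So some non-empty $S=S_z$ with $z\ge z_0$ has
$$e(S)\ge\frac{\kappa^2}{32}\mathrm{vol}(S),\qquad\mathrm{vol}(S)\le\frac Z{\sqrt{z_0}}=\frac{32E}{\kappa^2R}.$$
If $x$ edges meet $S$, then $e(S)\ge\kappa^2x/32$ and $(x/E)^\delta\le\kappa^2/32$. Recurse on $S$ and on its complement. The number of edges retained is at least
$$e(S)^{1-\delta}+(E-x)^{1-\delta}\ge xE^{-\delta}+(E-x)E^{-\delta}=E^{1-\delta}.\qquad\square$$

**Proof of Lemma B.2.** Apply Lemma B.3 with parameter $\delta/(2w+8)$, and make each piece a group. We will mark left vertices carrying at least half of the edges of each piece. Delete these edges and repeat. Each pass deletes at least a $d^{-\delta/2}/2$ fraction of the remaining edges. So there are $O(d^{\delta/2}\log d)$ passes, which gives conditions 1 and 2.

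Fix a piece, and draw its left vertices $a$ and right vertices $v$ with probability proportional to degree. Fix an $r'$-admissible $i$, where $r'$ is chosen below, and put
$$J=2^{s_r(i+1)},\qquad\zeta=2^{-2i-3}J^{-2}.$$
List $\Psi^v_{i+1}$ as $\psi_{v1},\dots,\psi_{v\lfloor J\rfloor}$, padding with $1$. Averaging the approximants shows that $c_a$ is within $2^{-i-1}$ of $J\sum_ly_{al}$, where
$$y_{al}=\mathbb E_{v\sim a}[\chi_{avl}\,\psi_{vl}],\qquad|\chi_{avl}|\le1.$$

Fix $l$ and drop it from the notation. Put $\Sigma=\mathbb E_v[\psi_v\otimes\psi_v]$, and let $\Pi$ project on the eigenspaces of $\Sigma$ with eigenvalue below $\tau$. The matrix
$$\Gamma(v,v')=\sqrt{\Pr(v)\Pr(v')}\,\langle\Pi\psi_v,\Pi\psi_{v'}\rangle^2$$
is positive semidefinite and has trace at most $1$. It is similar to a non-negative matrix with row sums $\mathbb E_{v'}\langle\Pi\psi_v,\psi_{v'}\rangle^2\le\tau$, so its operator norm is at most $\tau$. Let $v,v'$ be independent neighbors of $a$. By Jensen's inequality and Hölder's inequality for Schatten norms,
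$$(\mathbb E_a\|\Pi y_a\|)^4\le\mathbb E\langle\Pi\psi_v,\Pi\psi_{v'}\rangle^2=\operatorname{tr}(\mathsf A^2\Gamma)\le(\tau\operatorname{tr}\mathsf A^{2t})^{1/t}.$$
Take $z=\log_2(1/\zeta)$, $t=\lceil\sqrt{L/z}\rceil$ and $\tau=\zeta^{4t}/\operatorname{tr}\mathsf A^{2t}$. Then $\mathbb E_a\|\Pi y_a\|\le\zeta$.

Next, $(1-\Pi)y_a=\Sigma g_a$ for some $g_a$ with $\|g_a\|\le1/\tau$. Choose $I=\lceil(\tau\zeta)^{-2}\rceil$ right vertices whose average $\hat\Sigma$ of $\psi_v\otimes\psi_v$ satisfies $\|\hat\Sigma-\Sigma\|_{HS}^2\le1/I$. Random vertices achieve this in expectation, and the method of conditional expectations finds such a choice. The function $\hat\Sigma g_a$ is a combination of these $I$ monomials with coefficient norm at most $1/\tau$, and $\mathbb E_a\|y_a-\hat\Sigma g_a\|\le2\zeta$.

Collect the chosen monomials over all $l$ into the $i$-th set of the group's chart. Replacing the $y_{al}$ in $J\sum_ly_{al}$ by their approximations causes mean error at most $2J^2\zeta=2^{-2i-2}$. By Markov's inequality, we obtain an approximation of $c_a$ within $2^{-i}$, except with probability $2^{-i-1}$ over $a$. Mark the vertices for which this succeeds for every $i$. They carry at least half of the edges.

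The set has size at most $JI$, and the coefficient norm is at most $J^2/\tau$. For large $r'$ we have $z=O(s_r(i))\le L$, and $i+1$ is $r$-admissible. Lemma B.3 then gives
$$\log(1/\tau)=O(tz+L/t)=O(\sqrt{Lz})=O(s_2(z)).$$
By (1), both quantities are at most $2^{s_{r'}(i)}\le d$ for a suitable $r'(r,w,\delta)$. This proves condition 3 and the time bound. $\square$

## C Proof of Theorem 3.3

Put $Y=M/\sqrt K$, recall that $\sqrt K=\omega^{45}$, and set
$$p=\omega^{-17},\qquad\Theta=\omega\log K,\qquad B=\omega^2\log^2K.$$
We write $a\lesssim b$ for $a\le b(\log K)^{O(1)}$, with absolute constants.

A set $R_s$ of *rate* $s$ contains each $j$ independently with probability $1-e^{-s}$, independently of everything else. Rates add under independent unions. For any set function $G$,
$$\frac d{ds}\mathbb E\,G(R_s)=\sum_j\mathbb E\,[G(R_s\cup j)-G(R_s)].\tag{2}$$
By Pinsker's inequality, two laws under which $X_j$ has means $m,m'$ have relative entropy at least $(m-m')^2/2$, on any $\sigma$-algebra for which $X_j$ is measurable.

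**Step 1: Pinning bounds the exponential moments.** Let
$$G_\theta(s)=\mathbb E\log P_{R_s}e^{\theta Y}-\theta\,\mathbb EY\ge0.$$
For fixed $T$, put $m_j=P_TX_j$ and $m_j^\theta=P_T(X_je^{\theta Y})/P_Te^{\theta Y}$. The difference $\mathbb E\log P_Te^{\theta Y}-\mathbb E\log P_{T\cup j}e^{\theta Y}$ is the expected relative entropy, on $\mathcal F_{T\cup j}$, of the conditional law given $\mathcal F_T$ with respect to its tilt. So it is at least $\frac12\mathbb E(m_j^\theta-m_j)^2$. By convexity in $\theta$ and Cauchy–Schwarz,
$$0\le\log P_Te^{\theta Y}-\theta P_TY\le\frac\theta{\sqrt K}\sum_j(m_j^\theta-m_j)\le|\theta|\Big(\sum_j(m_j^\theta-m_j)^2\Big)^{1/2}.$$
Thus (2) gives $-G_\theta'\ge G_\theta^2/(2\theta^2)$. Integrating, and then letting $\theta\to0$, we obtain
$$G_\theta(s)\le2\theta^2/s,\qquad\mathbb E\operatorname{Var}(Y\mid\mathcal F_{R_s})\le4/s.\tag{3}$$

**Step 2: The choice of $T$.** Choose $s_0$ uniformly in $[1/\omega,2/\omega]$, and let $T=R_{s_0}$. Let $\nu$ be the conditional law given $\mathcal F_T$, at a random point.

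From now on, $\mathcal F_U$ stands for $\mathcal F_{T\cup U}$, and $P_U$ is conditional expectation under $\nu$. We center $X_j$ and $Y$ under $\nu$, so that $|X_j|\le2$. The $\sigma$-algebras are countably generated, so closure implies, for almost every $\nu$, that
$$P_UX_j\text{ is }\mathcal F_j\text{-measurable for all }U,j.\tag{4}$$

Let $\psi(\theta)=\log\mathbb E_\nu e^{\theta Y}\ge0$ and $\nu_\theta=e^{\theta Y-\psi(\theta)}\nu$. Let $Q_U$ be conditional expectation given $\mathcal F_U$ under $\nu_\theta$. The symbols $\mathbb E_\theta$ and $\|\cdot\|_\theta$ denote the mean and the $L^2$ norm when the point has law $\nu_\theta$; they also average over any random sets. With $R^*$ a new set of rate $3p$, define
$$u_\theta=\big(P_{R^*}e^{\theta Y-\psi(\theta)}\big)^{1/2},\qquad\eta_\theta=\|u_\theta-1\|_0+\sqrt p\,B,\qquad I(\theta)=\|Q_{R^*}Y-\mathbb E_\theta Y\|_\theta^2.$$

We claim that, with probability $1-O(1/\log K)$,
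$$\psi(\pm2\Theta)\le\Theta B/2,\tag{5}$$
$$\frac1\Theta\int_{-\Theta}^\Theta\eta_\theta^2\,d\theta+\eta_\Theta^2+\eta_{-\Theta}^2+I(0)+\frac1K\sum_j\|P_{R^*}X_j\|_0^2\lesssim pB^2.\tag{6}$$
By (3), $\psi(\pm2\Theta)$ has mean at most $8\Theta^2\omega=8\Theta B/\log K$. This gives (5) by Markov's inequality.

For (6), note that every non-negative non-increasing $G$ satisfies
$$\mathbb E[G(s_0)-G(s_0+3p)]\le3p\omega\,G(1/\omega).$$
We have $\|u_\theta-1\|_0^2=2\mathbb E_0(1-u_\theta)\le\mathbb E_0[-2\log u_\theta]$. Given $s_0$, the last quantity has mean $G_\theta(s_0)-G_\theta(s_0+3p)$. So its overall mean is at most $6p\omega^2\theta^2\le6pB^2$.

Likewise, the last two terms of (6) are decrements of the conditional variance of $Y$ and of the average conditional variance of the $X_j$. Their means are at most $12p\omega^2$ and $3p\omega$. Markov's inequality gives (6).

Fix $\nu$ satisfying (4)–(6). In Steps 3–5 we also fix $|\theta|\le\Theta$, and write $\eta=\eta_\theta$ and $\lambda=\theta/\sqrt K$. Note that $|\lambda|\lesssim\omega^{-44}$.

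**Step 3: Comparing $\nu$ with its tilt.** By (5), Jensen's inequality and Markov's inequality, $\nu(|P_UY|>B)\le2e^{-3\Theta B/2}$. Since $\psi(2\theta)\le\Theta B/2$, Cauchy–Schwarz gives
$$\nu_\theta(|P_UY|>B)\le2e^{-\Theta B/2}.$$
The same holds for $Y$ itself. The variables to which we apply such tail bounds are at most $K^{O(1)}$ in magnitude, so events of probability smaller than every power of $1/K$ contribute negligibly. In particular, $\mathbb E_\theta Y^4\lesssim B^4$.

Suppose that $\varphi$ depends on independent random sets whose union $U$ has rate at most $3p$, and that $\varphi$ is $\mathcal F_U$-measurable given these sets. Enlarging $U$ to $R^*$, we have $\mathbb E_\theta\varphi=\mathbb E_0[u_\theta^2\varphi]$. Hence
$$\|\varphi\|_\theta\le\|\varphi\|_0+\eta\|\varphi\|_\infty,\qquad|\mathbb E_\theta\varphi-\mathbb E_0\varphi|\le\eta(\|\varphi\|_0+\|\varphi\|_\theta).\tag{7}$$
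Together with (6) and the tail bound, this gives, for $U$ of rate at most $3p$,
$$\|P_UY\|_0+\|P_UY\|_\theta\lesssim\eta B,\qquad\frac1K\sum_j\|P_UX_j\|_\theta^2\lesssim\eta^2.\tag{8}$$

Finally, the relative entropy of $\nu_\theta$ with respect to $\nu$ on $\mathcal F_U$ increases with $U$, and is at most $\max\theta Y\le2K|\lambda|$. The chain rule, Pinsker's inequality and (2) give
$$\int_0^\infty\sum_j\|Q_{R_s}X_j-P_{R_s}X_j\|_\theta^2\,ds\le4K|\lambda|.\tag{9}$$

**Step 4: A biased pinning cancels the tilt.** Draw the point from $\nu_\theta$, and draw independent standard exponential variables $\tau_j$. Put
$$W=\{j:\tau_j\le2|\lambda|+\lambda X_j\}\ \subseteq\ W^+=\{j:\tau_j\le4|\lambda|\}.$$
The set $W^+$ has rate $4|\lambda|\le p$ and is independent of the point. For a fixed set $W_0$,
$$e^{\theta Y}\Pr[W=W_0\mid\text{point}]=e^{-2|\lambda|(K-|W_0|)}\prod_{j\in W_0}\big(e^{\lambda X_j}-e^{-2|\lambda|}\big).$$
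The right side is $\mathcal F_{W_0}$-measurable. So, given $W$, conditional expectation on $\mathcal F_U$ for any $U\supseteq W$ is the *untilted* operator $P_U$.

Similarly, the likelihood of $(W,W^+)$ is $\mathcal F_{W^+}$-measurable. So, given both sets, conditional expectation on $\mathcal F_U$ for $U\supseteq W^+$ is $Q_U$. Consequently, for a bounded function $Z$ of the point and an independent set $U$,
$$Q_UZ,\quad P_{U\cup W}Z,\quad Q_{U\cup W^+}Z\quad\text{is a martingale.}\tag{10}$$

Let $s$ be uniform in $[0,p]$. Let $H$ have rate $s$, let $R$ have rate $p$, and put $A=H\cup W$. For every fixed $s$,
$$\|P_AY\|_\theta\lesssim B,\qquad\operatorname{Var}_\theta(P_AY)\le I(\theta),\qquad\frac1K\sum_j\|P_AX_j\|_\theta^2\lesssim\eta^2.\tag{11}$$
The first two bounds follow directly from (10). For the third, (10) bounds the left side by the average of $K^{-1}\sum_j\|Q_{R_t}X_j\|_\theta^2$ over $t\in[2p,3p]$. By (8) and (9), this average is $\lesssim\eta^2+|\lambda|/p$, and $|\lambda|/p\le pB^2\le\eta^2$.

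Now put
$$E_j=P_{A\cup R}X_j-P_{H\cup R}X_j.$$
With $U=H\cup R$, (10) gives
$$\|P_{U\cup W}X_j-Q_UX_j\|_\theta^2\le\|Q_{U\cup W^+}X_j\|_\theta^2-\|Q_UX_j\|_\theta^2.$$
The right side is the increment, over an interval of length $4|\lambda|$, of an increasing function of the rate with values in $[0,4]$. Its average over $s$ is at most $16|\lambda|/p$. Combining this with (9),
$$\sum_j\|E_j\|_\theta^2\lesssim K|\lambda|/p.\tag{12}$$

**Step 5: The variance hardly depends on the tilt.** Put $p'=1-e^{-p}$ and
$$S=\frac1{p'\sqrt K}\sum_{i\in R}X_i.$$
The average of $S$ over $R$ is $Y$. For any numbers $z_i$,
$$\mathbb E_R\Big(\frac1{p'\sqrt K}\sum_{i\in R}z_i\Big)^2\le\frac1K\Big(\sum_iz_i\Big)^2+\frac2{pK}\sum_iz_i^2.\tag{13}$$
Since $S$ is $\mathcal F_R$-measurable, Step 4 gives
$$\begin{aligned}\psi''(\theta)-\operatorname{Var}_\theta(P_AY)&=\mathbb E_\theta[S(Y-P_AY)]=\mathbb E_\theta[(S-P_AS)\,P_{A\cup R}Y]\\&=\mathbb E_\theta[S\,P_{H\cup R}Y]-\mathbb E_\theta[P_AS\cdot P_{H\cup R}Y]+\frac1{\sqrt K}\sum_j\mathbb E_\theta[(P_{A\cup j}S-P_AS)E_j].\end{aligned}$$
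In the last sum we replaced $S$ by $P_{A\cup j}S$. This is allowed because $E_j$ is $\mathcal F_j$-measurable by (4), and it is the only use of closure in this proof. We bound the three terms.

*First term.* Bernstein's inequality, applied to $R$ with the point fixed, gives $|S-Y|\le p^{-1/2}\log K$ except with probability $e^{-\Omega(\log^2K)}$. Since $B\le p^{-1/2}$, we have $|S|\lesssim p^{-1/2}$ outside a negligible event. By (7) and (8), the first term differs by $\lesssim\eta^2B/\sqrt p$ from the number
$$v=\mathbb E_0[S\,P_{H\cup R}Y],$$
which does not depend on $\theta$.

*Second term.* By (11) and (13), $\|P_AS\|_\theta^2\lesssim B^2+\eta^2/p\lesssim\eta^2/p$. By (8), the term is $\lesssim\eta^2B/\sqrt p$ in magnitude.

*Third term.* Apply (2) to $G(U)=\|P_{U\cup W}Z\|_\theta^2$ and average over $s$. This gives
$$\sum_j\|P_{A\cup j}Z-P_AZ\|_\theta^2\le\frac1p\,\|P_AZ\|_\theta^2\Big|_{s=p}.$$
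Use this with $Z=Y$ and with each $Z=X_i$. Then (11) and (13) give
$$\sum_j\|P_{A\cup j}S-P_AS\|_\theta^2\lesssim B^2/p+\eta^2/p^2\lesssim\eta^2/p^2.$$
By (12) and Cauchy–Schwarz, the term is $\lesssim\eta|\lambda|^{1/2}p^{-3/2}$ in magnitude.

Altogether,
$$|\psi''(\theta)-v|\lesssim I(\theta)+\eta_\theta^2B/\sqrt p+\eta_\theta\,\omega^{-22}p^{-3/2}.\tag{14}$$

**Step 6: Integration.** Put $Z_\theta=Q_{R^*}Y-\mathbb E_\theta Y$. Differentiating in $\theta$,
$$u_\theta'=\tfrac12Z_\theta u_\theta,\qquad u_\theta''=\big(\tfrac14Z_\theta^2+\tfrac12Z_\theta'\big)u_\theta,\qquad Z_\theta'=\operatorname{Var}_\theta(Y\mid\mathcal F_{R^*})-\operatorname{Var}_\theta Y.$$
Thus $I(\theta)=4\|u_\theta'\|_0^2$. The fourth moment bound gives $\|u_\theta'\|_0\lesssim B$ and $\|u_\theta''\|_0\lesssim B^2$. Integrating by parts against $u_\theta-1$ and using (6),
$$\int_{-\Theta}^\Theta I(\theta)\,d\theta\lesssim B(\eta_\Theta+\eta_{-\Theta})+B^2\int_{-\Theta}^\Theta\eta_\theta\,d\theta\lesssim\Theta\sqrt p\,B^3.$$
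So the right side of (14), both at $\theta=0$ and on average over $[-\Theta,\Theta]$, is
$$\lesssim\sqrt p\,B^3+B\omega^{-22}/p\lesssim\omega^{-5/2}+\omega^{-3}.$$

Put $\sigma^2=\psi''(0)$. We have shown that $\int_{-\Theta}^\Theta|\psi''-\sigma^2|\lesssim\omega^{-3/2}$. If $\sigma\le1/\omega$, then $M$ has variance at most $K/\omega^2$ under $\nu$. Otherwise $|t|/\sigma\le\Theta$ whenever $|t|\le\log K$. Since $\psi(0)=\psi'(0)=0$, for such $t$ we get
$$|\psi(t/\sigma)-t^2/2|\lesssim\omega^{-1/2}.$$

Convergence of moment generating functions to $e^{t^2/2}$ implies convergence to the standard Gaussian in Kolmogorov distance. Our bounds do not depend on the system or on $\nu$, so this distance is at most $\varepsilon$ for $K\ge K_0(\varepsilon)$. Finally, $|T|\le4K/\omega$ with probability $1-o(1)$, and averaging gives a fixed $T$ as required. $\square$

## D Proof of Theorem 3.4

We obtain error $O(\varepsilon)$. Take $T$ from Theorem 3.3, and put
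$$\mathcal E=\{\operatorname{Var}(M\mid\mathcal F_T)\le K/\omega^2\},\qquad F(t)=\rho(\gamma t-h_0),\qquad q=\lceil K^{1.001}\omega^{-1}\log^2K\rceil.$$
We use the randomized estimate $u\mapsto\hat u$ of Lemma D.1 below, with degree $q$. The symbol $\mathbb E_\xi$ averages over its randomness.

*Outside $\mathcal E$.* Apply the estimate to $u=M+K\in[0,2K]$. Put $\hat M=\hat u-K$ and $\Phi_1=\mathbb E_\xi F(\hat M)$, a polynomial of degree at most $q$ in $M$.

Since $\mathbb E_\xi|\hat M-M|=O(K/q)=O(\omega)$, we have $|\hat M-M|\le\omega^2$ except with probability $O(1/\omega)$. In that case
$$|F(\hat M)-F(M)|\le F(M+\omega^2)-F(M-\omega^2).$$
As $F$ is monotone with values in $[0,1]$, the conditional mean of the right side is at most the largest conditional probability of an interval of length $2\omega^2$. Outside $\mathcal E$, the conditional standard deviation exceeds $\omega^{44}$. So this probability is at most $2\varepsilon+o(1)$ wherever the Gaussian alternative holds. Hence
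$$\mathbb E\big[1_{\mathcal E^c}|F(M)-\Phi_1|\big]\le3\varepsilon+o(1).$$

*Inside $\mathcal E$.* Consider the self-adjoint operator $\Lambda=\sum_jP_{T\cup j}$. Each $\mathcal H_l$ is invariant under $\Lambda$. On $\mathcal H_l$ we have $\Lambda\succeq1$, because $P_{T\cup l}$ is the identity there. So every $X_l$, and hence $M$, lies in the spectral subspace of $\Lambda$ for $[1,K]$. So does $P_TM$, since $\Lambda P_TM=KP_TM$. Multiplication by $1_{\mathcal E}$ commutes with $\Lambda$, so
$$M'=1_{\mathcal E}(M-P_TM)$$
also lies in this subspace. Put $D_j=P_{T\cup j}\Lambda^{-1}M'$. Then
$$\sum_jD_j=M',\qquad\sum_j\|D_j\|^2=\langle M',\Lambda^{-1}M'\rangle\le\|M'\|^2\le K/\omega^2.$$
With $\Delta=\sqrt{K/\varepsilon}/\omega$, we therefore have $\sum_jD_j^2\le\Delta^2$ with probability at least $1-\varepsilon$. Call this the good event.

For each of the $O(\log K)$ powers $2^i\in[K^{-2},2\Delta]$, put $U_i=2^iK$ and
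$$u_i^\pm=\sum_j|D_j|\,1\{\pm D_j\in(2^{i-1},2^i]\}\in[0,U_i].$$
Apply independent estimates to these variables, and put
$$\Phi_2=\mathbb E_\xi F\Big(P_TM+\sum_i(\hat u_i^+-\hat u_i^-)\Big).$$
On the good event, $\sum_i(u_i^+-u_i^-)$ is within $1/K$ of $M'$, and $u_i^\pm U_i\le2K\Delta^2$. So each estimate has mean error
$$O\big(\sqrt K\Delta/q+K\Delta/q^2\big)=O_\varepsilon\big(K^{-0.001}\log^{-2}K\big).$$
Since $F$ is $K^{0.001}$-Lipschitz, $\mathbb E[1_{\mathcal E}|F(M)-\Phi_2|]\le\varepsilon+o(1)$.

The function $\Phi_2$ is a polynomial of degree $O(q\log K)$ in the $u_i^\pm$, with bounded $\mathcal F_T$-measurable coefficients. Each $u_i^\pm$ is a sum over $j$ of bounded $\mathcal F_{T\cup j}$-measurable functions. Expanding
$$\Phi=1_{\mathcal E^c}\Phi_1+1_{\mathcal E}\Phi_2$$
therefore involves only sets of size at most $4K/\omega+O(q\log K)$. This is at most $K^{0.9899}$ for large $K$, because $1.001-1/90<0.9899$. $\square$

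**Lemma D.1.** *For $U>0$ and an integer $q\ge1$, there is a randomized map $u\mapsto\hat u$ of $[0,U]$ to itself with*
$$\mathbb E|\hat u-u|=O\big(\sqrt{uU}/q+U/q^2\big),$$
*such that $\mathbb Eg(\hat u)$ is a polynomial of degree at most $q$ in $u$ for every bounded Borel function $g$.*

**Proof.** Jackson's kernel [15] is a probability density on $[-\pi,\pi]$ that is an even trigonometric polynomial of degree at most $q$ and has second moment $O(q^{-2})$. Let $\xi$ have this density. Write $u=U(1-\cos\vartheta)/2$, and put $\hat u=U(1-\cos(\vartheta+\xi))/2$.

Then $\mathbb Eg(\hat u)$ is the convolution of an even function with the kernel. So it is a polynomial of degree at most $q$ in $\cos\vartheta$, and hence in $u$. Taylor's theorem gives $|\hat u-u|\le\sqrt{uU}\,|\xi|+U\xi^2/4$, and the bound follows. $\square$

## E Proof of Proposition 4.2

Manurangsi [16, Corollary 2] proves the following under randomized Gap-ETH. For every constant $c>1-1/e$ and every function $F$, no algorithm approximates Max $k$-Coverage within a factor $c$ in time $F(k)N^{o(k)}$, where $N$ is the input size. This holds even if some $k$ sets are promised to cover the universe.

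Given such an instance, use one gene per set, and add dummy genes so that $d=N$. With probability $1/2$, the patient is a case whose genes indicate the sets containing a uniformly random element. Otherwise the patient is a control whose genes are all zero. The promised cover gives a $k$-gene score test with size and sensitivity $1/2$.

Suppose that $t_{1/2}$ meets the guarantee of Theorem 3.1 and reads $k$ genes, whose sets cover a fraction $c$ of the universe. Let $z=t_{1/2}(0)$. Then
$$z/2=\mathrm{size}(t_{1/2})-\mathrm{sens}(t_{1/2})\le2\varepsilon.$$
Uncovered cases are also admitted with probability $z$, so $1/2-\varepsilon\le(c+z)/2$. Hence $c\ge1-6\varepsilon=0.64>1-1/e$, contradicting Manurangsi's theorem. $\square$
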